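\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hcx}{h_{\mathrm{cx}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Anomaly Detection with Convex Depths:\\ Optimal Error Exponents for Markov Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Anomaly Detection with Convex Depths}
\institute{}
\maketitle

\begin{abstract}
This article determines how well a statistical depth with convex central regions can detect anomalies in long Markov paths. The normal chain is aperiodic and positive Harris recurrent, with finite mean and finite differential entropy rate. Anomalies are driven by positive continuous transition densities that obey a growth condition, each acting on a fixed fraction of the path. At any fixed false alarm rate, the best exponent of the miss probability is obtained by minimizing a relative entropy rate over the stationary processes dominated by the chain in the convex order. We construct one convex depth that attains this exponent against all such anomalies at once, and that can be learnt from a single trajectory without smoothing. We also prove a Shannon--McMillan theorem for convex sets. For every weakly mixing stationary process with finite mean and entropy rate, the volume of the smallest convex region of given probability grows at the entropy rate of the log-concave projections. Ergodicity alone is not sufficient for this. For the chains above, convexity leaves the growth rate of the volume unchanged only when all path laws are log-concave.
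\end{abstract}

\section{Introduction}\label{sec:intro}

Many monitored systems are modelled by Markov chains, and a basic task is to decide whether an observed trajectory is normal. A \textit{statistical depth} \cite{Tukey,ZS} offers a general method: rank the trajectories from central to outlying, and raise an alarm outside a central region.

Fern\'andez and Cl\'emen\c{c}on \cite{FC} argue that depths based on the geometry of the path space are ill suited to this task, because their quantile regions are too large and they overlook changes in the dynamics. They propose to use the geometric mean of the depths of the successive transitions instead. Their case against geometric depths rests on an example and on simulations. It leaves open whether the defect belongs to the few depths examined or to the geometric approach itself, and how large it is.

We answer these questions, at the exponential scale, for the class of \textit{convex} depths, whose central regions are convex sets of paths. This class includes the half-space, Mahalanobis, projection, zonoid and simplicial volume depths. Let $\X$ be an aperiodic positive Harris recurrent chain in $\R^d$ with finite mean and finite entropy rate. Let abnormal paths follow a positive continuous transition density $q$ satisfying the growth condition (A3) below. At any fixed false alarm rate, the smallest miss probability that a convex depth can achieve on paths of length $n$ is $\exp(-n\cE(q)+o(n))$, where
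\[
\cE(q)=\min_{\Y\preceq\X}\cH(\Y\mid q).
\]
Here $\cH$ is the relative entropy rate, and $\Y$ ranges over the stationary processes dominated by $\X$ in the convex order. Our main contributions are the following.
\begin{itemize}
\item No convex depth has a larger exponent, even if it is designed for $q$ (Theorem~\ref{thm:converse}).
\item One explicit convex depth attains the exponent for every $q$. It remains optimal when the dynamics change on segments of unknown position and of length proportional to $n$, and when it is learnt from one trajectory (Theorems~\ref{thm:optimal} and~\ref{thm:sampling}).
\item The smallest convex quantile regions have volume $\exp(n\hcx+o(n))$, where $\hcx$ is the largest entropy rate of a process $\Y\preceq\X$. Here the Markov assumption can be relaxed to weak mixing, but not to ergodicity (Theorem~\ref{thm:volume}). For the chains above, $\hcx$ exceeds the entropy rate unless all path laws are log-concave (Theorem~\ref{thm:rigidity}).
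\end{itemize}
For convex depths, the two objections of \cite{FC} thus have different answers. The quantile regions are exponentially too large for all these chains except the log-concave ones. But convexity does not prevent the detection of dynamic anomalies: every $q$ as above that changes the dynamics while preserving the stationary law has a positive exponent.

Without shape constraints, the corresponding results are Stein's lemma and the Shannon--McMillan theorem, see \cite{Barron} for processes with densities. Tests that are optimal against all alternatives go back to \cite{Hoeffding}, see also \cite{ZG}. Convex acceptance regions are classical for exponential families \cite{Birnbaum}, and convex sets of minimum volume have been studied in fixed dimension \cite{Hartigan,Polonik}. For log-concave laws the one-sided typical sets are already convex; their equipartition property and geometry are the subject of \cite{BM,JA}. Other work concerns particular depths, such as their degeneracy in infinite dimension \cite{KZ,CC} or the half-space depth of log-concave laws in high dimension \cite{BGP,Pafis}. Closest to our formula for $\hcx$ are the log-concave projection of \cite{DSS}, which is dominated in the convex order by the law it approximates, and the entropic characterization of log-concavity in \cite{CZ}. We know of no earlier determination of the error exponent under a convexity constraint, nor of the minimal convex volume for dependent, non-log-concave processes.

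Section~\ref{sec:background} fixes the framework. Section~\ref{sec:main} states the main results, and Section~\ref{sec:application} applies them to specific anomalies and models. Section~\ref{sec:conclusion} discusses their limits. The proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

We write $x_{i:j}=(x_i,\ldots,x_j)$. On any space $\R^D$, $|\cdot|$ is the $\ell^1$ norm and $\dist$ the associated distance. The law of $V$ is $\cL(V)$, the Kullback--Leibler divergence is $\KL$ and Shannon entropy is $H$. An integrable random vector $V$ has a differential entropy $h(V)\in[-\infty,\infty)$, equal to $-\infty$ if $V$ has no density. The set of finite paths is $\mathbb{T}=\bigcup_{n\ge1}(\R^d)^n$.

\subsection{Statistical Depth}

Let $\X=(X_i)_{i\in\mathbb{Z}}$ be a stationary process in $\R^d$ describing normal behavior. Put $\mu=\cL(X_0)$ and $P_n=\cL(X_{1:n})$. A depth is a bounded function $D:\mathbb{T}\to\R_+$. As in \cite{Mosler}, we call it \textit{convex} if its upper level sets in each $(\R^d)^n$ are closed and convex.

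For $\alpha\in(0,1)$, the \textit{central region} $R_n(D,\alpha)$ is the smallest set $\{\x\in(\R^d)^n:D(\x)\ge t\}$ of $P_n$-mass at least $\alpha$. Raising an alarm outside it gives a false alarm rate of at most $1-\alpha$. If abnormal paths have law $Q_n$, the \textit{miss probability} is $Q_n(R_n(D,\alpha))$.

Three properties of a depth for Markov paths are singled out in \cite{FC}.
\begin{itemize}
\item[(M0)] {\sc (Independence from the initial law)} $D$ is determined by the kernel.
\item[(M1)] {\sc (Affine invariance)} $D(\x)$ is unchanged when one invertible affine map of $\R^d$ is applied to all the states of $\X$ and of $\x$.
\item[(M2)] {\sc (Vanishing at infinity)} For each length, $D(\x)\to0$ as $|\x|\to\infty$.
\end{itemize}

\subsection{Markov Chains, Entropy and Convex Order}

The entropy rate of an integrable stationary process $\Y$ is
\[
\bar h(\Y)=\lim_n \frac{h(Y_{1:n})}{n}=\inf_n \frac{h(Y_{1:n})}{n}=\lim_k h(Y_k\mid Y_{1:k-1}).
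\]
We use the following conditions.
\begin{itemize}
\item[(A1)] {\sc (Finite mean and entropy)} $\E|X_0|<\infty$ and $\bar h(\X)>-\infty$.
\item[(A2)] {\sc (Stability)} $\X$ is an aperiodic positive Harris recurrent Markov chain, with kernel $\Pi$.
\item[(A3)] {\sc (Admissibility)} A transition density $q$ on $\R^d$ is \textit{admissible} if it is positive and continuous, and $|\log q(x,y)|\le\Psi(x)+\Psi(y)$ for some convex $\Psi:\R^d\to\R_+$ with $\E\Psi(X_0)<\infty$.
\end{itemize}
Conditions (A1) and (A2) involve no smoothness and no mixing rate.

An \textit{anomaly} $Q$ consists of a point $x_0$, numbers $0=a_0<\dots<a_r=1$ and admissible densities $q_1,\ldots,q_r$. The law $Q_n$ is that of the $n$ states following $x_0$ when the $i$-th transition uses $q_\ell$ for $i\in I_\ell=\{i:a_{\ell-1}n<i\le a_\ell n\}$. If $\Pi$ has an admissible density, it can be used for some of the $q_\ell$, so that only part of the path is abnormal.

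For an integrable stationary process $\Y$, we write $\Y\preceq\X$ if
\[
\E\varphi(Y_{1:k})\le\E\varphi(X_{1:k})\quad\text{for all $k\ge1$ and all convex Lipschitz $\varphi$.}
\]
By monotone convergence, the inequality extends to all lower semicontinuous convex $\varphi$ with values in $(-\infty,\infty]$. For $\Y\preceq\X$ and admissible $q$, the relative entropy rate
\[
\cH(\Y\mid q)=-\bar h(\Y)-\E\log q(Y_0,Y_1)\in[0,\infty]
\]
is therefore well defined.

When $\X$ is ergodic and satisfies (A1), the best \textit{unconstrained} regions of $P_n$-mass $\alpha$ have volume $\exp(n\bar h(\X)+o(n))$, and the best miss probability against a single density $q$ is $\exp(-n\cH(\X\mid q)+o(n))$, see \cite{Barron}. These are our benchmarks.

\section{Convex Depth Functions for Markov Chains}\label{sec:main}

We first bound the performance of all convex depths, then construct a depth that meets the bound, and finally turn to the size of quantile regions.

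\subsection{The Limit of Convex Depths}

\begin{definition}[Convex exponent and convex entropy rate]
For an admissible density $q$ and an anomaly $Q$, set
\[
\cE(q)=\inf_{\Y\preceq\X}\cH(\Y\mid q),\qquad \cE(Q)=\sum_{\ell=1}^r(a_\ell-a_{\ell-1})\,\cE(q_\ell).
\]
The convex entropy rate of $\X$ is $\hcx=\sup_{\Y\preceq\X}\bar h(\Y)$.
\end{definition}

Under (A1), a unique log-concave density $f_n^*$ minimizes $\E[-\log f(X_{1:n})]$. It is the \textit{log-concave projection} of $P_n$ \cite{DSS}. Denote the minimum by $L_n$.

\begin{proposition}\label{prop:variational}{\sc (Variational formulas)}
Assume (A1). Then $\cE(q)$ and $\hcx$ are finite, and the extrema defining them are attained. Moreover, $L_n$ is the entropy of $f_n^*$ and $\hcx=\lim_n L_n/n=\inf_n L_n/n$.
\end{proposition}

\begin{theorem}\label{thm:converse}{\sc (Limit of convex regions)}
Assume (A1) and (A2). Let $Q$ be an anomaly and $\alpha\in(0,1)$. For all convex sets $K_n\subset(\R^d)^n$ with $P_n(K_n)\ge\alpha$,
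\[
\limsup_{n\to\infty}\,-\frac1n\log Q_n(K_n)\le\cE(Q).
\]
\end{theorem}

The sets $K_n$ may depend on $Q$ and need have no symmetry. The mechanism is that a convex set containing normal paths also contains their averages. These averages imitate every process $\Y\preceq\X$, and the abnormal chain may find it much easier to imitate $\Y$ than $\X$.

\subsection{The Convex Order Depth}

Theorem~\ref{thm:converse} suggests measuring how far a path is from being dominated by $\X$. If $\mu$ is not carried by a hyperplane, as is the case under (A1), then
\[
\|z\|_\mu=\sup\{\langle u,z\rangle:\ \E|\langle u,X_0-\E X_0\rangle|\le1\}
\]
is a norm on $\R^d$. Let $\mathcal{C}_k$ be the set of convex functions on $(\R^d)^k$ that are $1$-Lipschitz for the norm $k^{-1}\sum_{i\le k}\|z_i\|_\mu$.

\begin{definition}[Convex order depth]\label{def:depth}
For $\x=(x_1,\ldots,x_n)$ and $k\le n$, set
\[
\Delta_k(\x)=\frac1n\max_{0\le a\le b\le n-k+1}\ \sup_{\varphi\in\mathcal{C}_k}\ \sum_{a<i\le b}\bigl\{\varphi(x_{i:i+k-1})-\E\varphi(X_{1:k})\bigr\}.
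\]
The convex order depth is $D^\star(\x)=1/(1+\Delta(\x))$, where $\Delta=\sum_{k=1}^n2^{-k}\Delta_k$.
\end{definition}

The maximum over segments is the cumulative sum device of \cite{Page}. For a given segment, the supremum is $b-a$ times the barycentric transport cost of \cite[Theorem 2.11]{GRST} between the empirical law of the windows and $P_k$. It is a finite-dimensional convex program when $P_k$ has finite support.

\smallskip
\noindent\textbf{Main properties.}

\begin{proposition}\label{prop:properties}
Let $\X$ be ergodic and satisfy (A1).
\begin{itemize}
\item[(i)] $D^\star$ is a convex depth satisfying (M1) and (M2), and also (M0) under (A2).
\item[(ii)] For each length, $D^\star$ is continuous, equals $1$ at the mean path, and is nonincreasing along rays from any deepest path.
\item[(iii)] $\E\Delta(X_{1:n})\to0$ as $n\to\infty$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:optimal}{\sc (Uniform optimality)}
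Assume (A1) and (A2). For every anomaly $Q$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:optimal}
\lim_{n\to\infty}-\frac1n\log Q_n\bigl(R_n(D^\star,\alpha)\bigr)=\cE(Q).
\end{equation}
\end{theorem}

Thus, among convex depths, knowing the abnormal kernels or the change points does not improve the exponent.

Theorems~\ref{thm:converse} and~\ref{thm:optimal} also hold if normal paths start from a law $\nu\ll\mu$. Indeed, their law then has density $(d\nu/d\mu)(x_1)$ with respect to $P_n$, so events of vanishing $P_n$-mass have vanishing mass under it.

\smallskip
\noindent\textbf{Sampling versions.} Given a training trajectory of length $N$ drawn from $\X$, extend it periodically and shift it uniformly at random. This produces a stationary process. Let $\widehat D_N$ be its convex order depth, which is almost surely well defined for $N>d$. Central regions are still defined with respect to $P_n$, so that depths are compared at the same false alarm rate.

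\begin{theorem}\label{thm:sampling}
Assume (A1) and (A2). For almost every training trajectory,
\[
\sup_{\x\in\mathbb{T}}\left|\frac{\widehat D_N(\x)}{D^\star(\x)}-1\right|\longrightarrow0\quad\text{as }N\to\infty,
\]
and \eqref{eq:optimal} holds with $\widehat D_{N_n}$ in place of $D^\star$, for every anomaly $Q$, every $\alpha\in(0,1)$ and every sequence $N_n\to\infty$.
\end{theorem}

\subsection{The Size of Convex Quantile Regions}

Let $v_n(\alpha)=\inf\{\vol(K):K\text{ convex},\ P_n(K)\ge\alpha\}$. The next result does not require the Markov property. With $T$ the shift, recall that $\X$ is \textit{weakly mixing} if $n^{-1}\sum_{t<n}|\mathrm{Cov}(F,F\circ T^t)|\to0$ for every bounded function $F$ of $\X$. This holds under (A2).

\begin{theorem}\label{thm:volume}{\sc (Shannon--McMillan theorem for convex sets)}
Let $\X$ be ergodic and satisfy (A1).
\begin{itemize}
\item[(i)] If $\X$ is weakly mixing, then for every $\alpha\in(0,1)$,
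\[
\lim_{n\to\infty}\frac1n\log v_n(\alpha)=\lim_{n\to\infty}\frac1n\log\vol\bigl(R_n(D^\star,\alpha)\bigr)=\hcx.
\]
\item[(ii)] In general, $\limsup_n n^{-1}\log v_n(\alpha)\le\hcx$ for every $\alpha\in(0,1)$, and
\[
\lim_{\alpha\uparrow1}\liminf_{n\to\infty}\frac1n\log v_n(\alpha)=\hcx.
\]
\item[(iii)] Every ergodic invertible system $(\Omega,T)$ that is not weakly mixing carries a function $\sigma:\Omega\to[1,3]$ with the following property. If the $U_i$ are i.i.d.\ uniform on $[0,1]$ and independent of the system, then $X_i=(\sigma\circ T^i)U_i$ is ergodic, satisfies (A1), and has $\limsup_n n^{-1}\log v_n(\alpha)<\hcx$ for some $\alpha>0$.
\end{itemize}
\end{theorem}

The proof of Theorem~\ref{thm:converse} uses concentration of measure, which weak mixing does not provide. For assertion (i) we rely instead on Austin's weak Pinsker theorem \cite{Austin} and an entropic Brunn--Minkowski inequality.

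\begin{theorem}\label{thm:rigidity}{\sc (When convexity costs nothing)}
Under (A1) and (A2), $\hcx=\bar h(\X)$ if and only if $P_k$ is log-concave for every $k\ge1$.
\end{theorem}

For any other chain satisfying (A1) and (A2), the central regions of every convex depth are larger than necessary by a factor exponential in $n$.

\section{Application to Anomaly Detection}\label{sec:application}

We can now say exactly which changes of kernel a convex depth can detect at an exponential rate.

\begin{corollary}\label{cor:blind}
Assume (A1) and (A2), and let $q$ be admissible.
\begin{itemize}
\item[(i)] $\cE(q)=0$ if and only if some stationary chain with transition density $q$ is dominated by $\X$.
\item[(ii)] If $q$ leaves $\mu$ invariant and differs from $\Pi$ on a set of starting points of positive $\mu$-measure, then $\cE(q)>0$.
\end{itemize}
\end{corollary}

\noindent\textbf{Linear time series.} Let $\X$ and $q$ be centered stationary Gaussian AR(1) models on $\R$, with spectral densities $f$ and $g$. Then
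\begin{equation}\label{eq:gauss}
\cE(q)=\frac1{4\pi}\int_{\{f<g\}}\Bigl(\frac fg-1-\log\frac fg\Bigr)\,d\omega ,
\end{equation}
where $\omega\in[-\pi,\pi]$. To see this, let $\Y\preceq\X$. Testing against linear forms and their squares shows that $\Y$ is centered and has a spectral density $s\le f$. By the Kolmogorov--Szeg\H{o} formula and the maximum entropy property of Gaussian laws,
\[
\cH(\Y\mid q)\ge\frac1{4\pi}\int_{-\pi}^{\pi}\Bigl(\frac sg-1-\log\frac sg\Bigr)\,d\omega,
\]
with equality if $\Y$ is Gaussian. The right-hand side is smallest at $s=\min(f,g)$. The Gaussian process with this spectral density is dominated by $\X$, because adding an independent centered Gaussian process to it yields the law of $\X$. This proves \eqref{eq:gauss}.

The unconstrained exponent is the same integral over all frequencies. Convexity therefore discards exactly the frequencies at which the anomaly has less power than the normal chain.

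\smallskip
\noindent\textbf{Nonlinear time series.} Let $X_{i+1}=m(X_i)+\sigma(X_i)\epsilon_{i+1}$ on $\R$, with standard Gaussian noise and continuous functions $m$ and $\sigma>0$. Assume (A1) and (A2). Then $\hcx>\bar h(\X)$ unless $\sigma$ is constant and $m$ is affine.

Indeed, the density of $P_2$ is $e^{-F}$, where
\[
F(x,y)=\frac{y^2}{2\sigma(x)^2}-\frac{m(x)\,y}{\sigma(x)^2}+c(x).
\]
If $F$ is convex, so is $\lim_{t\to\infty}t^{-2}F(x,ty)$, and hence so is the set $\{|y|\le\sigma(x)\}$. Thus $\sigma$ is concave and positive on $\R$, hence constant. Dividing by $|y|$ in the convexity inequality for $F(\cdot,y)$ and letting $y\to\pm\infty$ then shows that $m$ is affine. Theorem~\ref{thm:rigidity} gives the claim.

This covers the ARCH(1) model of \cite{FC}, where $m(x)=1/(1+e^{-x})$ and $\sigma(x)=\psi(x+1.2)+1.5\psi(x-1.2)$, with $\psi$ the standard Gaussian density. The coefficients are bounded and the transition density is positive and continuous, which gives (A2). Since $c\,e^{-x^2/2}\le\sigma(x)\le0.65$ for some $c>0$, the transition density is admissible with $\Psi(x)=Ce^{1.1x^2}$, and (A1) follows. The two dynamic anomalies and the shift anomaly considered there for this model are admissible with the same $\Psi$. Each lasts for $60\%$ of the path, so its optimal convex exponent is $0.6\,\cE(q)$.

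\smallskip
\noindent\textbf{Comparison with existing depths.}

\begin{example}{\sc (Correlated noise)}
Let $\X$ be standard Gaussian white noise and $q(x,\cdot)$ the density of $\mathcal{N}(ax,1-a^2)$, with $0<|a|<1$. By \eqref{eq:gauss}, $D^\star$ has an exponentially small miss probability.

A convex depth that is affine invariant on $\R^n$, such as the half-space depth, has central regions that are balls of squared radius at least $n-O(\sqrt n)$. The Markov half-space depth of \cite{FC} is an increasing function of $\sum_i\log\Phi(-|x_i|)$, where $\Phi$ is the Gaussian distribution function. In both cases the statistic is a sum of an even function of the states. It satisfies a central limit theorem under $P_n$ and $Q_n$ with the same centering. The limiting variances are positive, as even functions of a Gaussian process have nonnegative autocovariances. The miss probabilities of these depths therefore stay bounded away from zero.
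\end{example}

\begin{example}{\sc (Additive noise)}
Let $\sigma\equiv1$ and let $m$ be bounded, continuous and not constant. Build the Markov depth of \cite{FC} from the depth $\exp(-M^2/2)$, where $M$ is the Mahalanobis distance. For each starting point, its central region is the image of a Euclidean ball of radius $\sqrt n+O(1)$ under a volume preserving map. The volume is $\exp(n\bar h(\X)+o(n))$. This growth rate is optimal, and no convex depth attains it.
\end{example}

\section{Some Concluding Remarks and Perspectives}\label{sec:conclusion}

Under (A1)--(A3), the convex order determines the best exponent of a convex depth on long Markov paths, and one depth attains it against every anomaly.

The results are first-order asymptotic statements, and we have not studied finite-sample performance. They do not bound nonconvex scores such as the lens depth, and they do not address anomalies of bounded duration. Condition (A1) excludes chains with atoms, such as the queue in \cite{FC}, for which a hyperplane of paths has positive probability. Natural further problems are the regime of exponentially small false alarm rates, and the exact dependence of $v_n(\alpha)$ on $\alpha$ when weak mixing fails.

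\newpage
\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}

Section~\ref{app:known} lists the published results that we use, Section~\ref{app:lemmas} contains four lemmas, and Section~\ref{app:proofs} proves the statements of the article.

\section{Classical Results}\label{app:known}

\noindent\textbf{Mixing} \cite[Chapter 13]{MT}. Under (A2), $\beta_t:=\int\|\Pi^{t+1}(x,\cdot)-\mu\|_{\mathrm{TV}}\,\mu(dx)$ tends to $0$ as $t\to\infty$.

\smallskip
\noindent\textbf{Martingale couplings} \cite{Strassen}. If $\Y\preceq\X$, then for each $k$ there is a coupling with $\E[X_{1:k}\mid Y_{1:k}]=Y_{1:k}$.

\smallskip
\noindent\textbf{Log-concave laws} \cite{Prekopa,Borell}. Marginals and conditionals of a log-concave density are log-concave. Weak limits of log-concave laws are log-concave.

\smallskip
\noindent\textbf{Log-concave projection} \cite[Theorem 2.2 and Remark 2.3]{DSS}. Let $P$ have a finite mean and not be carried by a hyperplane. The functional $\phi\mapsto\int\phi\,dP-\int e^{\phi}$ has a finite maximum and a unique maximizer among upper semicontinuous concave functions tending to $-\infty$ at infinity. The exponential of the maximizer is a probability density, and its law is dominated by $P$ in the convex order.

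\smallskip
\noindent\textbf{Quantization} \cite{Renyi}. For $1/\delta\in\mathbb{N}$, let $[v]_\delta$ be the center of the cube containing $v$ in the grid of mesh $\delta$. If $V\in\R^D$ is integrable with finite entropy, then $H([V]_\delta)$ is finite and $H([V]_\delta)+D\log\delta\to h(V)$ as $\delta\to0$.

\smallskip
\noindent\textbf{Weak Pinsker property} \cite{Austin}. For every $\varepsilon>0$, every ergodic invertible measure preserving transformation of a standard probability space is isomorphic to the direct product of a Bernoulli shift and a transformation of Kolmogorov--Sinai entropy less than $\varepsilon$.

\section{Auxiliary Lemmas}\label{app:lemmas}

The first lemma is a compactness argument in the manner of \cite{DV}. For a random path $Z$ of length $n$, put
\[
\cJ_q(Z)=\sum_{i=2}^n\E\,\KL\bigl(\cL(Z_i\mid Z_{1:i-1})\,\big\|\,q(Z_{i-1},\cdot)\bigr).
\]

\begin{lemma}\label{lem:limit}{\sc (Stationary limits)}
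Assume (A1). Consider a sequence of integrable random paths $Z^n$, whose lengths $n$ tend to infinity, such that
\begin{equation}\label{eq:dom}
\limsup_n\frac1n\sum_{i=1}^{n-k+1}\E\varphi(Z^n_{i:i+k-1})\le\E\varphi(X_{1:k})
\end{equation}
for all $k$ and all convex Lipschitz $\varphi$. Then there are a process $\Y\preceq\X$ and a subsequence along which, for every admissible $q$,
\[
\liminf\frac{\cJ_q(Z^n)}n\ge\cH(\Y\mid q)\qquad\text{and}\qquad\limsup\frac{h(Z^n)}n\le\bar h(\Y).
\]
Consequently $\liminf\cJ_q(Z^n)/n\ge\cE(q)$ and $\limsup h(Z^n)/n\le\hcx$ along the whole sequence.
\end{lemma}

\begin{proof}
Let $\rho_n^k$ be the average of the laws of the $n-k+1$ windows of length $k$ of $Z^n$. By \eqref{eq:dom},
\[
\limsup_n\int(|z|-M)_+\,\rho^1_n(dz)\le\E(|X_0|-M)_+,
\]
and the right-hand side tends to $0$ as $M\to\infty$. Hence, along a subsequence, every $\rho_n^k$ converges weakly, together with its first absolute moment, to a law $\rho^k$. The $\rho^k$ are consistent and shift invariant. They define a stationary process $\Y$, and \eqref{eq:dom} gives $\Y\preceq\X$.

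For a law $\rho$ on $(\R^d)^k$ with $k\ge2$, let $\rho^-$ be the law of its first $k-1$ states, and put $F_k(\rho)=\KL(\rho\,\|\,\rho^-\otimes q)$. The map $\rho\mapsto\rho^-\otimes q$ is affine. It is weakly continuous because $x\mapsto q(x,\cdot)$ is continuous in $L^1$, by Scheff\'e's lemma. So $F_k$ is convex and weakly lower semicontinuous.

By convexity of $\KL$, conditioning only on the last $k-1$ states does not increase the terms of $\cJ_q$. Therefore
\[
\cJ_q(Z^n)\ge\sum_{i=k}^nF_k\bigl(\cL(Z^n_{i-k+1:i})\bigr)\ge(n-k+1)F_k(\rho^k_n),
\]
and $\liminf\cJ_q(Z^n)/n\ge F_k(\rho^k)$. The first inequality of the lemma follows, since
\begin{equation}\label{eq:Fk}
F_k(\cL(Y_{1:k}))=-h(Y_k\mid Y_{1:k-1})-\E\log q(Y_0,Y_1)\ \uparrow\ \cH(\Y\mid q).
\end{equation}

For the second, take the admissible density $q(x,y)=2^{-d}e^{-|y|}$. The divergence of $\cL(Z^n)$ from the corresponding product law is
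\[
-h(Z^n)+nd\log2+\E|Z^n|\ge\cJ_q(Z^n).
\]
It remains to note that $\E|Z^n|/n\to\E|Y_0|$ and that $\cH(\Y\mid q)=-\bar h(\Y)+d\log2+\E|Y_0|$.

The last assertion follows because the argument applies to every subsequence. \qed
\end{proof}

The second lemma uses Marton's coupling method \cite{Marton}.

\begin{lemma}\label{lem:blow}{\sc (Blowing up)}
Assume (A1) and (A2), and let $P_n(K_n)\ge\alpha>0$. Let $\widetilde X$ be a path of length $n$ whose restrictions to $I_1,\ldots,I_r$ are independent stationary copies of the chain. Then $\E\,\dist(\widetilde X,K_n)=o(n)$.
\end{lemma}

\begin{proof}
Let $X'$ have law $P_n(\cdot\mid K_n)$. Then $\cL(X'_i)\le\mu/\alpha$ and $\KL(\cL(X')\|P_n)\le\log(1/\alpha)$. Fix integers $t<k$ and cut time into $J=\lfloor n/k\rfloor$ blocks of length $k$ and a remainder. Call the last $k-t$ states of a block its \textit{tail}.

For a random path $V$, let $e_j(V)$ be the expected total variation distance between $P_{k-t}$ and the conditional law of the $j$-th tail of $V$ given its first $j-1$ blocks. By the Markov property, $e_j(\widetilde X)\le\beta_t$ for all but at most $r$ values of $j$. For $X'$, first compare the conditional law of each block with the one it has under $P_n$ given the same past. The chain rule, Pinsker's inequality and the Cauchy--Schwarz inequality bound the sum of these expected distances by $\sqrt{J\log(1/\alpha)/2}$. Hence
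\[
\sum_{j\le J}e_j(X')\le\sqrt{J\log(1/\alpha)/2}+J\beta_t/\alpha.
\]

Generate $\widetilde X$ and $X'$ block by block, coupling the two tails maximally given the two pasts. The expected number $\kappa_n$ of times at which the paths differ satisfies $\kappa_n\le n(t/k+2\beta_t/\alpha)+o(n)$. For every $M>0$,
\[
\E\,\dist(\widetilde X,K_n)\le\E|\widetilde X-X'|\le2M\kappa_n+\frac{2n}{\alpha}\,\E\bigl[|X_0|\,\mathbb{I}\{|X_0|>M\}\bigr].
\]
Divide by $n$ and let $n$, $k$, $t$ and $M$ tend to infinity, in this order. \qed
\end{proof}

A set can be close to a random path of large entropy and still have tiny volume, by being very thin in a few directions. The next lemma rules this out for convex sets whose $P_n$-mass is bounded below.

For $V\in\R^D$, let $\Gamma_\delta(V)=D\log\delta-h(V\mid[V]_\delta)\ge0$. Under (A1), $\Gamma_\delta(X_{1:n})=H([X_{1:n}]_\delta)+nd\log\delta-h(X_{1:n})$. By subadditivity, $\gamma(\delta)=\lim_n\Gamma_\delta(X_{1:n})/n$ exists, and for every $k$,
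\[
\gamma(\delta)\le\frac{H([X_{1:k}]_\delta)+kd\log\delta}{k}-\bar h(\X).
\]
Letting $\delta\to0$ and then $k\to\infty$ shows that
\begin{equation}\label{eq:gamma}
\gamma(\delta)\to0\quad\text{as }\delta\to0.
\end{equation}

\begin{lemma}\label{lem:entropy}{\sc (From distance to entropy)}
Assume (A1). Let $K\subset(\R^d)^n$ be closed and convex, with $P_n(K)\ge\alpha>0$. Let $W$ be an integrable random path of length $n$ with finite entropy, and let $\lambda\in(0,1)$. There is a random path $Z\in K$ such that
\begin{equation}\label{eq:close}
\E|Z-W|\le\E\,\dist(W,K)+\lambda\bigl(\E|W|+n\E|X_0|/\alpha\bigr)
\end{equation}
and, for every $\delta$ with $1/\delta\in\mathbb{N}$,
\begin{equation}\label{eq:entropy}
h(Z)\ge h(W)-nd\log\frac{1+\lambda}{1-\lambda}-\frac{2\,\E\,\dist(W,K)}{\lambda^2\delta}-\frac{\Gamma_\delta(X_{1:n})+\log2}{\alpha}.
\end{equation}
In particular, $\log\vol(K)$ is at least the right-hand side of \eqref{eq:entropy}.
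\end{lemma}

\begin{proof}
Let $W'$ be a measurably chosen point of $K$ nearest to $W$. Let $X'\sim P_n(\cdot\mid K)$ be independent of $W$, and set
\[
Z=(1-\lambda)W'+\lambda X',\qquad C=[X']_\delta.
\]
Then $Z\in K$, and \eqref{eq:close} follows from $Z-W=(1-\lambda)(W'-W)+\lambda(X'-W)$.

Write $\mathrm{I}$ for mutual information. Since $W$ is independent of $X'$,
\begin{align}
h(Z)\ge h(Z\mid C)&=h(Z\mid C,W)+\mathrm{I}(W;Z\mid C)\nonumber\\
&=nd\log(\lambda\delta)-\Gamma_\delta(X')+h(W)-h(W\mid Z,C).\label{eq:decomp}
\end{align}

We first bound $\Gamma_\delta(X')$. Revealing whether $X_{1:n}\in K$ lowers $h(X_{1:n}\mid[X_{1:n}]_\delta)$ by at most $\log2$. Since $\Gamma_\delta$ is nonnegative for the law conditioned on the complement of $K$, we get $\alpha\,\Gamma_\delta(X')\le\Gamma_\delta(X_{1:n})+\log2$.

To bound $h(W\mid Z,C)$, consider the residual
\[
R=W-\frac{Z-\lambda C}{1-\lambda}=(W-W')-\frac{\lambda}{1-\lambda}(X'-C).
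\]
Put $b=\lambda\delta/(1-\lambda)$ and $s=\lambda b/2$. Each scalar coordinate satisfies $(|R_c|-b/2)_+\le|W_c-W'_c|$. Gibbs' inequality with the probability density $u\mapsto(b+2s)^{-1}\exp(-(|u|-b/2)_+/s)$ in each coordinate gives
\[
h(W\mid Z,C)\le h(R)\le nd\log(b+2s)+\E\,\dist(W,K)/s.
\]
Finally, $b+2s=\lambda\delta(1+\lambda)/(1-\lambda)$ and $1/s\le2/(\lambda^2\delta)$. Substituting in \eqref{eq:decomp} proves \eqref{eq:entropy}. The last assertion holds because $h(Z)\le\log\vol(K)$. \qed
\end{proof}

The last lemma is an entropic form of Knothe's proof of the Brunn--Minkowski inequality \cite{Knothe}, see also \cite{McCann}.

\begin{lemma}\label{lem:knothe}{\sc (Averaging out side information)}
Let $V\in\R^D$ be integrable with finite entropy, and let $\Sigma$ take finitely many values. There is a function $U$ of $(V,\Sigma)$, uniform on $(0,1)^D$ and independent of $\Sigma$, such that
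\[
h(\E[V\mid U])\ge h(V)-H(\Sigma).
\]
\end{lemma}

\begin{proof}
We use a one-dimensional fact. If $\chi$ is increasing and integrable on $(0,1)$, with $\chi'>0$ almost everywhere, then the image of the uniform law under $\chi$ has a density $f$ with $f(\chi(u))\chi'(u)=1$ almost everywhere. Its entropy is therefore $\int_0^1\log\chi'$. The quantile function of any integrable law with a density is of this kind.

Let $p_s=\P(\Sigma=s)>0$. Since $h(V\mid\Sigma)\ge h(V)-H(\Sigma)$, each law $\cL(V\mid\Sigma=s)$ has finite entropy. Let $\chi_s$ be its Knothe map from $(0,1)^D$. The coordinate $\chi_{s,i}$ depends only on $u_{1:i}$, and as a function of $u_i$ it is a conditional quantile function.

Define $U$ by applying to $V$ its successive conditional distribution functions given $\Sigma$. Then $U$ is uniform and independent of $\Sigma$, and $V=\chi_\Sigma(U)$. Hence $\bar V:=\E[V\mid U]=\sum_sp_s\chi_s(U)$. As $\bar V_{1:i-1}$ is a function of $U_{1:i-1}$, the one-dimensional fact and concavity of the logarithm give
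\begin{align*}
h(\bar V)&\ge\sum_ih(\bar V_i\mid U_{1:i-1})=\sum_i\E\log\sum_sp_s\,\partial_i\chi_{s,i}(U)\\
&\ge\sum_sp_s\sum_i\E\log\partial_i\chi_{s,i}(U)=h(V\mid\Sigma).
\end{align*}
This proves the lemma. \qed
\end{proof}

\section{Technical Proofs}\label{app:proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:variational}.}
Taking $\Y=\X$ shows that $\cE(q)<\infty$ and $\hcx>-\infty$. Also $\cE(q)\ge0$ and $\hcx\le d\log2+\E|X_0|$.

For $\Y\preceq\X$ we have $h(Y_{1:n})\ge n\bar h(\Y)$, and \eqref{eq:Fk} gives $\cJ_q(Y_{1:n})\le n\cH(\Y\mid q)$. Let $\Y^n$ be an optimizing sequence for either problem. Lemma~\ref{lem:limit}, applied to $Z^n=Y^n_{1:n}$, yields an optimizer.

Let $\phi=\log f_n^*$. The function $t\mapsto t\int\phi\,dP_n-\int e^{t\phi}$ is maximal at $t=1$. Differentiating there shows that $L_n$ is the entropy of $f^*_n$. Random paths with densities $f^*_n$ satisfy \eqref{eq:dom}, so $\limsup L_n/n\le\hcx$. Conversely, for $\Y\preceq\X$, Gibbs' inequality and convexity of $-\phi$ give
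\[
n\bar h(\Y)\le h(Y_{1:n})\le-\E\phi(Y_{1:n})\le-\E\phi(X_{1:n})=L_n.
\]
Thus $\hcx\le L_n/n$ for every $n$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:converse}.}
The boundary of a convex set is Lebesgue null, so we may assume that $K_n$ is closed.

\smallskip
\noindent\textit{Truncation.} Let $\Psi$ be as in (A3) for all the $q_\ell$. By the de la Vall\'ee-Poussin theorem, there is a convex nondecreasing $\vartheta:\R_+\to[1,\infty)$ with $\vartheta(t)/t\to\infty$ such that the convex function $\Theta(x)=\vartheta(\Psi(x)+|x|)$ satisfies $\E\Theta(X_0)<\infty$. The closed convex set
\[
\Bigl\{\x:\ \sum_{i\le n}\Theta(x_i)\le n\,(\E\Theta(X_0)+1)\Bigr\}
\]
has $P_n$-mass tending to $1$, by the ergodic theorem. After intersecting with it and halving $\alpha$, we may assume that it contains $K_n$.

The function $\log q_\ell(x,y)/(\Theta(x)+\Theta(y))$ is continuous and vanishes at infinity. So, for any $\varepsilon>0$, $\log q_\ell$ is within $\varepsilon(\Theta(x)+\Theta(y))$ of a compactly supported Lipschitz function. Hence there is $\Lambda=\Lambda(\varepsilon)$ such that, for all $\ell$,
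\begin{multline}\label{eq:modulus}
|\log q_\ell(z,z')-\log q_\ell(w,w')|\le\Lambda\bigl(|z-w|+|z'-w'|\bigr)\\
+\varepsilon\bigl(\Theta(z)+\Theta(z')+\Theta(w)+\Theta(w')\bigr).
\end{multline}

\noindent\textit{A path close to $K_n$.} Let $\Y^\ell\preceq\X$ attain $\cE(q_\ell)$. Let $W$ be the path whose restrictions to the intervals $I_\ell$ are independent and distributed as $\Y^\ell$. Write $\mathbf{q}_n$ for the density of $Q_n$. We have $h(W)\ge\sum_\ell|I_\ell|\,\bar h(\Y^\ell)$. By (A3), the first transition of each interval contributes $O(1)$ to $\E\log\mathbf{q}_n(W)$. Therefore
\begin{equation}\label{eq:costW}
-h(W)-\E\log\mathbf{q}_n(W)\le n\cE(Q)+O(1).
\end{equation}
The function $\dist(\cdot,K_n)$ is convex and Lipschitz. Using $\Y^\ell\preceq\X$ on one interval at a time, and then Lemma~\ref{lem:blow}, we get
\[
\E\,\dist(W,K_n)\le\E\,\dist(\widetilde X,K_n)=o(n).
\]

\noindent\textit{A path inside $K_n$.} Let $Z\in K_n$ be given by Lemma~\ref{lem:entropy}. The sum $\sum_i\Theta(Z_i)$ is $O(n)$ by the truncation, and $\E\Theta(W_i)\le\E\Theta(X_0)$. Thus \eqref{eq:close} and \eqref{eq:modulus} give
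\[
\E|\log\mathbf{q}_n(Z)-\log\mathbf{q}_n(W)|\le Cn(\Lambda\lambda+\varepsilon)+o(n),
\]
with $C$ independent of $n$, $\lambda$ and $\varepsilon$. Since $Z\in K_n$,
\[
-\log Q_n(K_n)\le\KL(\cL(Z)\,\|\,Q_n)=-h(Z)-\E\log\mathbf{q}_n(Z).
\]
Combining these bounds with \eqref{eq:entropy} and \eqref{eq:costW}, we obtain
\[
\limsup_n-\frac1n\log Q_n(K_n)\le\cE(Q)+d\log\frac{1+\lambda}{1-\lambda}+\frac{\gamma(\delta)}{\alpha}+C(\Lambda\lambda+\varepsilon).
\]
Let $\delta\to0$, using \eqref{eq:gamma}, then $\lambda\to0$, and finally $\varepsilon\to0$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:properties}.}
Each $\Delta_k$ is a supremum of convex functions with a common Lipschitz constant, one of which is the empty sum. We may restrict to functions with $\varphi(0)=0$, and each state lies in at most $k$ windows. Hence
\begin{equation}\label{eq:envelope}
0\le\Delta_k(\x)\le\frac1n\sum_{i\le n}\|x_i\|_\mu+\E\|X_0\|_\mu.
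\end{equation}
So $\Delta$ is finite, convex and continuous. It vanishes at the mean path by Jensen's inequality. This proves (ii) and the convexity of $D^\star$.

The choice $\varphi=\|\cdot\|_\mu$ gives $\Delta_1(\x)\ge n^{-1}\sum_i\|x_i\|_\mu-\E\|X_0\|_\mu$, which implies (M2). If $\mu'$ is the image of $\mu$ under $x\mapsto Ax+b$, then $\|Az\|_{\mu'}=\|z\|_\mu$, which implies (M1). Under (A2) the kernel determines the law of the stationary chain, which gives (M0).

For (iii), fix $k$ and let $\cW$ be the $1$-Wasserstein distance for the norm that defines $\mathcal{C}_k$. Let $w_j$ be the $\cW$-distance between $P_k$ and the empirical law of the first $j$ windows of $\X$. By the ergodic theorem, $w_j\to0$ almost surely. Therefore $\Delta_k(X_{1:n})\le(2/n)\max_{j\le n}jw_j\to0$ almost surely. By \eqref{eq:envelope} the variables $\Delta_k(X_{1:n})$ are uniformly integrable, with expectations at most $2\E\|X_0\|_\mu$. So $\E\Delta_k(X_{1:n})\to0$, and dominated convergence in $k$ gives (iii). \qed

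\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:optimal}.}
By Proposition~\ref{prop:properties}(iii), the sets $K_n=R_n(D^\star,\alpha)$ satisfy
\begin{equation}\label{eq:small}
P_n(K_n)\ge\alpha\qquad\text{and}\qquad t_n:=\sup_{\x\in K_n}\Delta(\x)\to0.
\end{equation}
In view of Theorem~\ref{thm:converse}, it suffices to show that \eqref{eq:small} implies
\[
\liminf_n-\frac1n\log Q_n(K_n)\ge\cE(Q).
\]
The set $K_n$ is bounded and has positive volume, so we may draw $Z\sim Q_n(\cdot\mid K_n)$. Let $Z^\ell$ be its restriction to $I_\ell$. The chain rule and convexity of $\KL$ give
\[
-\log Q_n(K_n)=\KL(\cL(Z)\,\|\,Q_n)\ge\sum_{\ell=1}^r\cJ_{q_\ell}(Z^\ell).
\]
We have $\Delta_k(Z)\le2^kt_n$, and every convex Lipschitz function is a positive multiple of an element of $\mathcal{C}_k$. Choosing the segment of windows contained in $I_\ell$ in Definition~\ref{def:depth} shows that $Z^\ell$ satisfies \eqref{eq:dom}, with length $|I_\ell|\sim(a_\ell-a_{\ell-1})n$. By Lemma~\ref{lem:limit},
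\[
\liminf_n\cJ_{q_\ell}(Z^\ell)/n\ge(a_\ell-a_{\ell-1})\cE(q_\ell).
\]
Summing over $\ell$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sampling}.}
Denote with a hat the quantities attached to the periodic process. Almost surely, $\cW(\widehat P_k,P_k)\to0$ for every $k$. This follows from the ergodic theorem, since the $k-1$ windows that wrap around contribute $o(1)$. These distances are bounded uniformly in $k$ and $N$ by first moments. Hence $\eta_N:=\sum_k2^{-k}\cW(\widehat P_k,P_k)\to0$.

The convergence for $k=1$ implies that the dual norms of $\|\cdot\|_{\hat\mu}$ converge to that of $\|\cdot\|_\mu$, uniformly on the unit sphere. So $c_N^{-1}\|\cdot\|_\mu\le\|\cdot\|_{\hat\mu}\le c_N\|\cdot\|_\mu$ with $c_N\to1$. On all of $\mathbb{T}$, it follows that
\[
c_N^{-1}(\Delta-\eta_N)\le\widehat\Delta\le c_N(\Delta+\eta_N).
\]
This proves the uniform convergence.

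With $t_n$ as in \eqref{eq:small}, the $\alpha$-quantile of $\widehat\Delta$ under $P_n$ is at most $c_N(t_n+\eta_N)$. So $\Delta\le c_N^2(t_n+\eta_N)+\eta_N$ on $R_n(\widehat D_N,\alpha)$. For $N=N_n\to\infty$ these convex regions satisfy \eqref{eq:small}, and the previous proof applies. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:volume}.}
By \eqref{eq:small}, which needs only ergodicity, paths drawn uniformly from $R_n(D^\star,\alpha)$ satisfy \eqref{eq:dom}. Lemma~\ref{lem:limit} gives
\[
\limsup_n\frac1n\log\vol(R_n(D^\star,\alpha))\le\hcx,
\]
which proves the upper bounds in (i) and (ii). For the lower bounds, fix $\Y\preceq\X$ with $\bar h(\Y)=\hcx$ and closed convex sets $K_n$ with $P_n(K_n)\ge\alpha$. Let $A=\{X_{1:n}\in K_n\}$.

\smallskip
\noindent\textit{Assertion (ii).} The point $\E[X_{1:n}\mid A]$ belongs to $K_n$. Hence
\begin{align*}
\E\,\dist(Y_{1:n},K_n)&\le\E\,\dist(X_{1:n},K_n)\\
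&\le\sum_{i\le n}\E\bigl[|X_i|\,\mathbb{I}\{A^c\}\bigr]+\frac{1-\alpha}{\alpha}\,n\E|X_0|.
\end{align*}
Divided by $n$, this tends to $0$ as $\alpha\uparrow1$, uniformly in $n$ and $K_n$. Apply Lemma~\ref{lem:entropy} to $W=Y_{1:n}$. Let $n\to\infty$, then $\alpha\uparrow1$, then $\delta,\lambda\to0$.

\smallskip
\noindent\textit{Assertion (i).} Fix $\tau>0$. We shall construct integrable paths $W$ of length $n$ with
\begin{equation}\label{eq:goal}
h(W)\ge n(\hcx-\tau)-O(1),\qquad\E\,\dist(W,K_n)\le3\tau n/\alpha+o(n).
\end{equation}
Lemma~\ref{lem:entropy} then gives $\liminf_nn^{-1}\log\vol(K_n)\ge\hcx$, on letting $n\to\infty$, then $\tau\to0$, then $\delta,\lambda\to0$.

\smallskip
\noindent\textit{Step 1: sampling.} We use Maurey's empirical method \cite{Pisier}. Take a coupling with $\E[X_{1:k}\mid Y_{1:k}]=Y_{1:k}$, and let $X^1,\ldots,X^m$ be conditionally independent copies of $X_{1:k}$ given $Y_{1:k}$. Splitting each state according to whether its norm exceeds $M$ gives
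\[
\E\Bigl|\frac1m\sum_{l\le m}X^l-Y_{1:k}\Bigr|\le k\Bigl(\frac{dM}{\sqrt m}+2\,\E\bigl[|X_0|\,\mathbb{I}\{|X_0|>M\}\bigr]\Bigr).
\]
Fix $M$ and $m$ so that this is at most $\tau k$. The integer $m$ does not depend on $k$.

\smallskip
\noindent\textit{Step 2: splitting.} Let $\xi$ be a function with finitely many values such that $\E|X_0-\xi(X_0)|\le\tau/4$. By the weak Pinsker property, the system generated by $(\xi(X_i))_i$ is generated by two independent factors: an i.i.d.\ process $B$ and a factor of entropy less than $\tau/m$.

We can approximate $\xi(X_0)$ within $\tau/4$ in $L^1$ by a bounded function of $(S_0,B_{-t:t})$, for some $t$ and some finite-valued variable $S_0$ of the second factor. The shifts $S_i$ of $S_0$ form a weakly mixing process, independent of $B$, with entropy rate less than $\tau/m$. Use this approximation at the times $t<i\le k-t$, and the value $0$ at the other times. For $k$ large enough, we obtain a bounded map $G$ such that
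\begin{equation}\label{eq:split}
\E|X_{1:k}-G(S_{1:k},B_{1:k})|\le\tau k,\qquad H(S_{1:k})\le\tau k/m.
\end{equation}
Fix such a $k$. Let $p(s)=\P(S_{1:k}=s)$, where $s$ ranges over the words of positive probability.

\smallskip
\noindent\textit{Step 3: one block.} Extend each $X^l$ of Step 1 to a triple $(X^l,S^l,B^l)$ with the law of $(X_{1:k},S_{1:k},B_{1:k})$. Apply Lemma~\ref{lem:knothe} to $V=Y_{1:k}$ and $\Sigma=(S^1,\ldots,S^m)$, for which $H(\Sigma)\le\tau k$. We obtain a uniform vector $U$, independent of $\Sigma$, such that $w(U):=\E[Y_{1:k}\mid U]$ satisfies
\begin{equation}\label{eq:w}
h(w(U))\ge k(\hcx-\tau).
\end{equation}
Let $\iota$ be uniform on $\{1,\ldots,m\}$ and independent of everything else. Define the bounded map
\[
g(s,u)=\E\bigl[G(S^\iota,B^\iota)\mid S^\iota=s,\ U=u\bigr].
\]
Since $S^\iota$ is independent of $U$, we have $\sum_sp(s)g(s,U)=\E[m^{-1}\sum_lG(S^l,B^l)\mid U]$. Step 1 and \eqref{eq:split} therefore give
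\begin{equation}\label{eq:wg}
\E\Bigl|w(U)-\sum_sp(s)g(s,U)\Bigr|\le2\tau k.
\end{equation}
Given $S^\iota=s$, the vector $U$ is still uniform and $B^\iota$ still has the law of $B_{1:k}$. By the conditional Jensen inequality, for every $s$ and every convex Lipschitz $\varphi$,
\begin{equation}\label{eq:blockdom}
\E\varphi(g(s,U))\le\E\varphi(G(s,B_{1:k})).
\end{equation}

\smallskip
\noindent\textit{Step 4: the whole path.} Return to the probability space of $\X$. Let $J=\lfloor n/k\rfloor$, and let $S^{(j)}$ and $B^{(j)}$ be the $j$-th blocks of length $k$. A sequence of $J$ blocks is regarded as a path of length $n$ by padding it with zeros. For $\mathbf{s}=(s_1,\ldots,s_J)$, put
\[
F(\mathbf{s})=\E\,\dist\bigl((G(s_j,B^{(j)}))_{j\le J},\,K_n\bigr).
\]
Write $\mathbf{S}=(S^{(j)})_{j\le J}$ and $\mathbf{G}=(G(S^{(j)},B^{(j)}))_{j\le J}$. Given $\mathbf{S}$, the variable $\dist(\mathbf{G},K_n)$ is a function with bounded differences of the independent blocks $B^{(j)}$, and its mean is $F(\mathbf{S})$. By the Efron--Stein inequality,
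\[
\E|\dist(\mathbf{G},K_n)-F(\mathbf{S})|=O(\sqrt n).
\]
On $A$ we have $\dist(\mathbf{G},K_n)\le|\mathbf{G}-X_{1:n}|$. With \eqref{eq:split}, this yields
\[
\E[F(\mathbf{S})\mid A]\le\tau n/\alpha+o(n).
\]

Let $U_1,\ldots,U_J$ be independent copies of $U$. Applying \eqref{eq:blockdom} to one block at a time gives $\E\,\dist((g(s_j,U_j))_j,K_n)\le F(\mathbf{s})$ for every $\mathbf{s}$. Average over $\mathbf{s}\sim\cL(\mathbf{S}\mid A)$ and use convexity of the distance. With $p_j(s)=\P(S^{(j)}=s\mid A)$, we obtain
\begin{equation}\label{eq:average}
\E\,\dist\Bigl(\Bigl(\sum_sp_j(s)g(s,U_j)\Bigr)_{j\le J},\,K_n\Bigr)\le\tau n/\alpha+o(n).
\end{equation}

Weak mixing lets us replace $p_j$ by $p$. Fix $s$, let $\zeta_j=\mathbb{I}\{S^{(j)}=s\}-p(s)$, and let $\epsilon_j$ be the sign of $p_j(s)-p(s)$. Then
\[
\sum_j|p_j(s)-p(s)|=\E\Bigl[\sum_j\epsilon_j\zeta_j\Bigm|A\Bigr]\le\frac1\alpha\Bigl(\sum_{j,j'}|\E\zeta_j\zeta_{j'}|\Bigr)^{1/2}=o(J).
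\]
There are finitely many words $s$ and $g$ is bounded, so the replacement changes the left-hand side of \eqref{eq:average} by $o(n)$.

Let $W$ consist of $w(U_1),\ldots,w(U_J)$, followed by $n-Jk$ independent states uniform on $[0,1]^d$. Then \eqref{eq:goal} follows from \eqref{eq:w}, \eqref{eq:wg} and \eqref{eq:average}.

\smallskip
\noindent\textit{Assertion (iii).} An ergodic system that is not weakly mixing has an eigenfunction $e$ with $|e|=1$ and $e\circ T=ze$, where $|z|=1$ and $z\ne1$. (Here $|\cdot|$ is the complex modulus.) In particular $\E e=0$. After multiplying $e$ by a constant of modulus one, $\sigma=2+\mathrm{Re}\,e$ is nonconstant with mean $2$.

The process $X_i=(\sigma\circ T^i)U_i$ is bounded. It is ergodic, being a factor of the product of an ergodic system and a Bernoulli shift, and $\bar h(\X)\ge\E\log\sigma\ge0$. The process $Y_i=2U_i$ is its conditional expectation given $(U_j)_j$. Hence $\Y\preceq\X$ and $\hcx\ge\log2$.

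By strict concavity, $\E\log(\sigma+\eta)<\log2$ for some $\eta>0$. For almost every $\omega_0$, the event $\{|e-e(\omega_0)|\le\eta\}$ has positive probability. On this event $X_{1:n}$ lies in the box $\prod_{i\le n}[0,\sigma(T^i\omega_0)+\eta]$ for every $n$. By the ergodic theorem, for almost every $\omega_0$ the logarithm of the volume of this box is $n\,\E\log(\sigma+\eta)+o(n)$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rigidity}.}
If every $P_n$ is log-concave, then $L_n=h(X_{1:n})$ and Proposition~\ref{prop:variational} gives $\hcx=\bar h(\X)$.

Conversely, suppose that $\hcx=\bar h(\X)$. Then $\KL(P_n\|f_n^*)=L_n-h(X_{1:n})=o(n)$. Fix $m\ge2$ and take $n=Jm+1$. Reveal first the states at times $1,1+m,\ldots,1+Jm$, and then the $J$ gaps between them, one at a time. Under $P_n$, the conditional law of a gap depends only on its two end points. Under $f_n^*$, it is log-concave.

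Let $\theta$ be the total variation distance from $\cL(X_{1:m-1}\mid X_0,X_m)$ to the set of log-concave laws. The chain rule, Pinsker's inequality and stationarity give
\[
2J\,\E\theta^2\le\KL(P_n\|f_n^*)=o(J).
\]
So $\theta=0$ almost surely. As the set of log-concave laws is closed, the conditional law of a gap is almost surely log-concave, for every $m$.

Taking marginals, $\cL(X_{1:k}\mid X_{-t},X_{k+t+1})$ is almost surely log-concave for all $k$ and $t$. The law of $(X_{-t},X_{1:k},X_{k+t+1})$ is within $2\beta_t$ of $\mu\otimes P_k\otimes\mu$ in total variation. So this conditional law is at expected distance at most $4\beta_t$ from $P_k$. Since $\beta_t\to0$, $P_k$ is a limit of log-concave laws, and is therefore log-concave. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:blind}.}
By \eqref{eq:Fk}, $\cH(\Y\mid q)=0$ if and only if all the $F_k(\cL(Y_{1:k}))$ vanish, that is, if and only if $\Y$ is a Markov chain with transition density $q$. Since the infimum defining $\cE(q)$ is attained, this proves (i).

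For (ii), suppose that $\cE(q)=0$ and let $\Y\preceq\X$ be as in (i). A positive transition density has at most one invariant law, so $Y_0\sim\mu$. Take a coupling with $\E[X_{1:2}\mid Y_{1:2}]=Y_{1:2}$. The strictly convex Lipschitz function $z\mapsto\sum_c\sqrt{1+z_c^2}$, summed over the $2d$ scalar coordinates, has the same expectation at $X_{1:2}$ and at $Y_{1:2}$. Equality in Jensen's inequality forces $X_{1:2}=Y_{1:2}$ almost surely. Hence $q$ and $\Pi$ agree at $\mu$-almost every starting point, contrary to the assumption. \qed

\end{document}
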